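# Given the Beliefs, Rational Learning Leads to Exact Nash Equilibrium for Almost All Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Finitely many players repeat a finite game with discounting and perfect monitoring. Each best responds to a belief that treats his opponents as independent. Kalai and Lehrer proved that if play is absolutely continuous with respect to the beliefs, it eventually resembles an ε-equilibrium. Levy showed that the ε cannot always be removed. We show that, for each fixed profile of beliefs, it can be removed outside a null and meager set of payoffs and discount factors: from some finite date on, the realized path is almost surely the path of an exact Nash equilibrium. The same holds for almost all preferences when each player's belief and strategy are measurable functions of his own preferences. In that setting absolute continuity is attainable, up to null sets, in precisely those games that have an equilibrium with deterministic play. For pure strategies, positive forecasts with vanishing one-step errors suffice, and given the beliefs and any payoffs, each player has at most countably many exceptional discount factors.

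## 1. Introduction

Kalai and Lehrer (1990, Theorem 2) proved that two Bayesian players whose beliefs contain a grain of truth eventually play ε-like an ε-equilibrium of the repeated game. Their published paper (1993) allows any finite number of players and assumes only absolute continuity. It also asks whether the approximate equilibrium can be replaced by an exact one.

If play is compared only over a fixed number of periods, compactness gives an affirmative answer. The question concerns the whole infinite future, and there Levy (2015) answered it in the negative. He showed that play may remain mutually singular with the play of every equilibrium.

Much of the other literature concerns the hypothesis of the theorem. Lehrer and Smorodinsky (1996) and Sandroni (1998) study conditions weaker than absolute continuity, together with weaker notions of closeness. Nachbar (1997) and Foster and Young (2001) identify conflicts between prediction and optimization. Noguchi (2015), Norman (2022), Wyeth, Hutter, Leike and Taylor (2025) and Kang (2026) give beliefs or behavioral assumptions under which equilibrium is nevertheless approached.

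This paper strengthens the conclusion. Fix any beliefs, and exclude a negligible set of preferences determined by them. If the players best respond and absolute continuity holds, then with probability one:

(i) from some finite date on, the path they play is the path of an exact Nash equilibrium of the repeated game; and

(ii) the conditional probability that they follow this path forever tends to one.

Thus the answer to the question of Kalai and Lehrer is affirmative for every profile of beliefs and almost all preferences. One equilibrium describes the entire remainder of the realized path. We also let each player's belief and strategy depend measurably on his own preferences, and determine, up to null sets, the games in which absolute continuity can then be achieved.

The idea is easiest to see with pure strategies. Suppose a player follows a path and predicts it with errors that tend to zero. His incentive constraints along the path may be violated infinitely often, but the violations tend to zero. In a finite stage game, any positive one-period gain from deviating is at least some fixed amount. Whenever he forgoes such a gain, the future must therefore be worth a fixed amount more than his minmax value. A small increase in his discount factor adds a fixed amount to that worth, and so removes all the late violations at once.

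It follows that each path has a critical discount factor. Below it the player cannot both predict the path and follow it. Above it his constraints eventually hold exactly. Fixed beliefs predict only countably many paths, so only countably many discount factors are critical.

With mixed strategies there is a second step. A player who randomizes is indifferent. Merging of opinions lets us express his indifference, in the limit, through a measure that does not depend on his preferences. Persistent randomization then makes his discount factor a zero of a power series, and this too happens only on a negligible set.

Several ingredients have precedents. Berg (2017) shows that exact equilibrium paths survive an increase in patience when punishments do not weaken. Lemma 2 below strengthens this, for minmax punishments, to paths that satisfy the constraints only approximately. The tension between randomization and diffuse private payoffs appears in Jordan (1993) and in Foster and Young (2001). Power series in the discount factor are used to restrict randomization by Cavounidis, Ghosh, Hörner, Solan and Takahashi (2022). They require one strategy to be optimal for an interval of discount factors, whereas here it is optimal at only one.

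## 2. The Model and Assumptions

### 2.1 The Repeated Game

There are $n\ge2$ players. Player $i$ has a finite set $A_i$ of at least two actions, and $A=\prod_iA_i$. A *path* is a sequence $p=(p_0,p_1,\dots)$ in $A$, and $\Omega$ is the compact space of paths. We write
$$p^t=(p_0,\dots,p_{t-1}),\qquad p^{\ge t}=(p_t,p_{t+1},\dots)$$
for a *prefix* and a *tail* of $p$. A finite history is identified with the set of paths extending it.

Monitoring is perfect. A strategy $f_i$ assigns a mixed action $f_i(h)\in\Delta(A_i)$ to every finite history $h$.

### 2.2 The Payoffs

A *preference* of player $i$ is a pair
$$\theta_i=(u_i,\lambda_i)\in\Theta_i=\mathbb R^A\times(0,1).$$
He maximizes the expectation of $\sum_t\lambda_i^tu_i(p_t)$. Let $\Gamma(\theta)$ be the repeated game with preferences $\theta\in\Theta=\prod_i\Theta_i$. The minmax value of player $i$ is
$$m_i=\min_{x\in\prod_{j\ne i}\Delta(A_j)}\ \max_{a_i}u_i(a_i,x).$$

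A path is an *equilibrium path* of $\Gamma(\theta)$ if some Nash equilibrium generates it with probability one. The equilibrium may randomize off the path.

### 2.3 Behavior Assumptions

A *belief* of player $i$ is a profile $b^i=(b^i_j)_{j\ne i}$ of strategies of his opponents. By Kuhn's theorem this covers independent priors over their strategies. Independence is also assumed by Kalai and Lehrer (1993), and is no restriction when $n=2$.

Throughout, the strategy $f_i$ that player $i$ uses is a best response to $b^i$. Let $\mu$ be the measure on $\Omega$ induced by $f=(f_i)_i$, and $\mu^i$ the measure induced by $(f_i,b^i)$. *Absolute continuity* means that $\mu\ll\mu^i$ for all $i$. A grain of truth implies it, because it gives $\mu^i\ge c\mu$ for some $c>0$.

We use a pathwise form of this assumption. Let
$$R=\Big\{p:\ \mu(p^t)>0\text{ for all }t,\ \text{ and }\ \inf_t\frac{\mu^i(p^t)}{\mu(p^t)}>0\text{ for all }i\Big\}.$$
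Absolute continuity implies $\mu(R)=1$. Indeed, $\mu(p^t)/\mu^i(p^t)$ is a nonnegative $\mu^i$-martingale. It is therefore bounded along $\mu^i$-almost every path, and hence along $\mu$-almost every path.

Let $V_i(h)$ be the highest continuation payoff, discounted to the date of $h$, that player $i$ can obtain against $b^i$ after $h$. Two elementary facts will be used.

**(F1)** If $\mu^i(h)>0$ and $f_i(h)(a_i)>0$, then his $\mu^i$-expected continuation payoff, given $h$ and his current action $a_i$, equals $V_i(h)$. Otherwise he could improve on $f_i$.

**(F2)** Against any profile of opponents' strategies, myopic best responses give him an expected payoff of at least $m_i$ in every period.

### 2.4 Remarks and Examples

Two examples show what the theorems have to exclude.

**Example 1: Exact indifference.** In matching pennies, let both players randomize uniformly forever and hold correct beliefs. Play is an equilibrium but never becomes deterministic. With these beliefs fixed, a player is willing to randomize only if his payoffs lie on a particular hyperplane.

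**Example 2: A critical discount factor.** Two players each choose $X$ or $Y$. Player 2 receives 1 if the actions agree and 0 otherwise. Player 1 has $\lambda_1=1/2$ and
$$u_1(X,X)=-1,\qquad u_1(Y,X)=0,\qquad u_1(X,Y)=u_1(Y,Y)=1,$$
so $m_1=0$. Let $p$ consist of blocks $k=2,3,\dots$, where block $k$ is one $(X,X)$ followed by $k$ copies of $(Y,Y)$. Put $e_k=2^{1-k}$. At the start of block $k$, the tail of $p$ gives player 1 a payoff in $[-e_k,0)$. By (F2), no tail of $p$ is an equilibrium path.

Player 2 has a correct belief. She follows $p$, and answers a deviation by player 1 with $X$ forever. Player 1 believes this, with one exception. At the start of block $k$ he expects her, with probability $e_k$, to play $Y$, and then to play $Y$ forever if he conformed at that date.

At the start of block $k$, conforming is worth at least $-e_k+2e_k$ to him, while deviating is worth $e_k$. At the other dates he has no gain from deviating. So $p$ is generated by best responses, and $\mu^1(\{p\})=\prod_k(1-e_k)>0$. Absolute continuity holds, but no tail is an equilibrium path. Theorem 1 shows that some tail becomes one as soon as the discount factors are raised.

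## 3. Statement of the Main Results

Let
$$q^i_t(p)=\prod_{j\ne i}b^i_j(p^t)(p_{t,j})$$
be the probability that player $i$ assigns at date $t$ to the actions his opponents take on $p$.

**Definition.** A path $p$ is *foreseen* if, for every $i$, the numbers $q^i_t(p)$ are positive and tend to one.

This property depends only on the beliefs. For pure strategies it is weaker than absolute continuity, which also requires $\sum_t(1-q^i_t)<\infty$.

**Theorem 1.** *Fix beliefs $(b^i)_i$ and arbitrary stage payoffs $u=(u_i)_i$. There are countable sets $C_i\subset(0,1)$ with the following property. Let each $f_i$ be a best response to $b^i$ at discount factor $\lambda_i$, and let $p$ be a foreseen path with $\mu(p^t)>0$ for all $t$.*

*(a) If $\lambda_i<\lambda_i'<1$ for all $i$, then some tail of $p$ is an equilibrium path of $\Gamma(u,\lambda')$.*

*(b) If $\lambda_i\notin C_i$ for all $i$, then some tail of $p$ is an equilibrium path of $\Gamma(u,\lambda)$.*

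The main theorem does not assume that play becomes deterministic. It derives this.

**Definition.** Play *settles in equilibrium on $p$* if $\mu(\{p\})>0$ and some tail of $p$ is an equilibrium path of $\Gamma(\theta)$.

**Definition.** A Borel set $Z\subset\Theta_i$ is *thin* if there is a countable union $L$ of hyperplanes in $\mathbb R^A$ such that $\{\lambda:(u,\lambda)\in Z\}$ is countable for every $u\notin L$.

A thin set is Lebesgue null by Fubini's theorem and meager by the Kuratowski–Ulam theorem.

**Theorem 2.** *For every profile of beliefs $(b^i)_i$ there are thin sets $Z_i\subset\Theta_i$ with the following property. Suppose that, for all $i$, $\theta_i\notin Z_i$ and $f_i$ is any best response to $b^i$ at $\theta_i$. Then play settles in equilibrium on $\mu$-almost every path in $R$. In particular, under absolute continuity it does so with probability one.*

To compare this with the theorem of Kalai and Lehrer, suppose play settles in equilibrium on $p$. There is a date $T$ and an exact equilibrium generating $p^{\ge T}$. Its continuation at each $t\ge T$ is an exact equilibrium generating $p^{\ge t}$. The total variation distance between the play of that equilibrium and the actual continuation play is
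$$1-\mu(\{p\})/\mu(p^t),$$
which tends to zero. So for every $\varepsilon>0$ the players eventually play $\varepsilon$-like an *exact* equilibrium, and the equilibrium does not depend on $\varepsilon$.

A player's belief may reasonably depend on his own preference. The next theorem allows this.

**Definition.** A *private rule* for player $i$ assigns to each $\theta_i\in\Theta_i$ a belief $b^i$ and a best response $f_i$ to it, with all action probabilities Borel in $\theta_i$.

Let $E\subset\Theta$ be the set of $\theta$ for which $\Gamma(\theta)$ has an equilibrium path.

**Theorem 3.**

*(a) For every profile of private rules and Lebesgue-almost every $\theta$, play settles in equilibrium on $\mu$-almost every path in $R$. In particular, absolute continuity fails at almost every $\theta\notin E$.*

*(b) There is one profile of private rules under which, for almost every $\theta\in E$, absolute continuity holds and play settles in equilibrium with probability one.*

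In other words, $E$ is, up to null sets, the largest set of games on which private rules can satisfy absolute continuity. Almost everywhere that they satisfy it, they reach exact equilibrium in finite time.

The set $E$ is large. It contains every game with a pure stage equilibrium. It also contains every game with a feasible payoff vector strictly above $(m_i)_i$, once all players are patient enough. To see this, apply Lemma 1 below to a cycle whose average payoffs exceed the minmax values.

**Corollary 1.** *Let $\theta$ be drawn from a common prior with a density, and let each player be told his own preference. Suppose that $n=2$ or that the preferences are independent. In every Harsanyi–Nash equilibrium with Borel strategies, the following holds almost surely: if the realized path lies in $R$, then play settles on it in an equilibrium of the realized complete information game.*

With a continuum of types, the event $R$ need not have probability one.

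## 4. Proof of Theorem 1

Fix a player $i$ and omit his index where possible. Put $\bar u(a)=\max_{a_i'}u(a_i',a_{-i})$, so that $\bar u\ge m$. For a path $p$, define
$$S_t(\lambda)=\sum_{k\ge0}\lambda^k\big(u(p_{t+k})-m\big)$$
and
$$s_t(\lambda)=S_t(\lambda)-\big(\bar u(p_t)-m\big)=\lambda S_{t+1}(\lambda)-\big(\bar u(p_t)-u(p_t)\big).\tag{1}$$
Thus $s_t$ is the slack in his incentive constraint at date $t$, and $S_t\ge s_t$. The first lemma is standard (compare Abreu, 1988).

**Lemma 1.** *A path is an equilibrium path if and only if $s_t(\lambda_i)\ge0$ for every player $i$ and every date $t$.*

*Proof.* Suppose the inequalities hold. Let everyone follow $p$, and if the first departure from $p$ is by a single player, let the others minmax him forever. A player who first departs at $t$ obtains at most $\bar u(p_t)+\lambda m/(1-\lambda)$ from that date on. By (1), this does not exceed his payoff from the tail of $p$.

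Conversely, take an equilibrium generating $p$. A player can conform until $t$ and play myopic best responses from then on. By (F2) this gives at least $\bar u(p_t)+\lambda m/(1-\lambda)$, so $s_t\ge0$. //

Call a date $t$ *tempting* if $\bar u(p_t)>u(p_t)$. Let $\gamma$ be the least positive value of $\bar u-u$ on $A$, with $\gamma=1$ if there is none.

**Lemma 2.** *Let $0<\lambda<\lambda'<1$ and $\delta=\gamma(\lambda'-\lambda)(1-\lambda')/2$. Suppose $s_t(\lambda)\ge-\delta$ for all $t\ge T$. Then $s_t(\lambda')\ge0$ for all $t\ge T$. At tempting dates $t\ge T$, moreover, $s_t(\lambda')\ge\gamma(\lambda'-\lambda)/2$.*

*Proof.* The identity
$$(\lambda')^j-\lambda^j=(\lambda'-\lambda)\sum_{k=1}^j(\lambda')^{k-1}\lambda^{j-k}$$
gives
$$s_t(\lambda')=s_t(\lambda)+(\lambda'-\lambda)\sum_{k\ge1}(\lambda')^{k-1}S_{t+k}(\lambda).\tag{2}$$
For every $r\ge T$ we have $S_r(\lambda)\ge s_r(\lambda)\ge-\delta$.

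Let $t\ge T$ be tempting. By (1), $\lambda S_{t+1}(\lambda)\ge\gamma-\delta>0$, and hence $S_{t+1}(\lambda)\ge\gamma-\delta$. Substituting in (2),
$$\begin{aligned}s_t(\lambda')&\ge-\delta+(\lambda'-\lambda)\Big(\gamma-\frac{\delta}{1-\lambda'}\Big)\\&=\gamma(\lambda'-\lambda)-\delta\,\frac{1-\lambda}{1-\lambda'}\ \ge\ \frac{\gamma(\lambda'-\lambda)}2.\end{aligned}$$

In particular, $S_r(\lambda')\ge0$ at every tempting date $r\ge T$. At any other date, $u(p_r)-m=\bar u(p_r)-m\ge0$. Splitting the sum $S_r(\lambda')$ at the first tempting date from $r$ on, if there is one, shows that $S_r(\lambda')\ge0$ for all $r\ge T$. If $t\ge T$ is not tempting, (1) now gives $s_t(\lambda')=\lambda'S_{t+1}(\lambda')\ge0$. //

Define the *critical discount factor* of $p$ for player $i$ by
$$\tau_i(u,p)=\inf\{\lambda\in(0,1):\ \liminf_ts_t(\lambda)\ge0\},$$
with $\inf\emptyset=1$. If $\lambda>\tau_i(u,p)$, then some smaller discount factor belongs to this set. Lemma 2 therefore yields
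$$\lambda>\tau_i(u,p)\quad\Longrightarrow\quad s_t(\lambda)\ge0\ \text{ for all large }t.\tag{3}$$

**Lemma 3.** *Let $f_i$ be a best response to $b^i$ at $(u,\lambda)$. If $\mu^i(p^t)>0$ for all $t$ and $q^i_t(p)\to1$, then $\lambda\ge\tau_i(u,p)$.*

*Proof.* Subtract a constant from $u$ so that $m=0$. Then $K=\max|u|/(1-\lambda)$ bounds every continuation payoff in absolute value. Write $V_t=V_i(p^t)$ and $e_t=1-q^i_t(p)$.

By (F1), the action $p_{t,i}$ is optimal after $p^t$. Hence
$$|V_t-u(p_t)-\lambda V_{t+1}|\le2Ke_t.$$
Since $V_t$ is bounded, iteration gives
$$|V_t-S_t(\lambda)|\le2K\sum_{k\ge0}\lambda^ke_{t+k}\longrightarrow0.$$
The player could also play a best response to $p_{t,-i}$ at date $t$ and myopic best responses afterwards. By (F2), $V_t\ge\bar u(p_t)-2Ke_t$. These two estimates give $\liminf_ts_t(\lambda)\ge0$. //

We can now prove Theorem 1. The set of foreseen paths is countable. Indeed, along such a path there is a date after which $q^i_t>1/2$ for every $i$. From then on $p^t$ determines $p_{t,-i}$ for every $i$, and so determines $p_t$ because $n\ge2$. The path is thus determined by a finite prefix. Put
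$$C_i=\{\tau_i(u_i,p):p\text{ is foreseen}\}\cap(0,1).$$

Let $p$ be as in the theorem. Each $\mu^i(p^t)$ is positive, so Lemma 3 gives $\lambda_i\ge\tau_i(u_i,p)$. In case (a) we obtain $\lambda_i'>\tau_i(u_i,p)$ for all $i$, and in case (b) we obtain $\lambda_i>\tau_i(u_i,p)$ for all $i$. Both conclusions follow from (3) and Lemma 1. //

## 5. Proof of Theorem 2

We use the theorem of Blackwell and Dubins (1962) in the following form.

**Merging theorem.** *Let $\pi\ll\rho$ be probability measures on a countable product of finite sets. The total variation distance between their conditional distributions, given the first $t$ coordinates, tends to zero $\pi$-almost surely.*

Fix a player $i$. Let $\mathcal F_t$ be generated by $p^t$, and let $\mathcal G_t$ be generated by $(p^t,p_{t,i})$. Listing the coordinates as $p_{0,i},p_{0,-i},p_{1,i},p_{1,-i},\dots$ shows that merging holds along both filtrations.

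We first attach an exceptional set $Z_i(\nu)\subset\Theta_i$ to an arbitrary probability measure $\nu$ on $\Omega$. Let $X_t$ denote the action profile at date $t$, viewed as a random variable. For $p$ in the support of $\nu$, define vectors $d^t_k(p)\in[-1,1]^A$ by
$$d^t_k(p)(a)=\nu(X_{t+k}=a\mid\mathcal G_t)(p)-\nu(X_{t+k}=a\mid\mathcal F_t)(p).$$
They record how the forecast of date $t+k$ changes when player $i$'s action at date $t$ is revealed.

Let $M$ be the set of $p$ in the support of $\nu$ for which $\nu(p_{t,i}\mid p^t)$ does not tend to one. Summing over the profiles $a$ with $a_i=p_{t,i}$ gives
$$\|d^t_0(p)\|_1\ge1-\nu(p_{t,i}\mid p^t).$$
For $p\in M$ we can therefore choose a sequence of dates along which, for every $k$, the vector $d^t_k(p)$ converges to some $d_k(p)$, with
$$d_0(p)\ne0.$$
The Appendix makes this choice Borel in $(\nu,p)$. Define
$$\Phi_p(u,\lambda)=\sum_{k\ge0}\lambda^k\langle u,d_k(p)\rangle.$$
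Finally, let $Z_i(\nu)=Z'\cup Z''$, where
$$\begin{aligned}Z'&=\big\{(u,\lambda):\ \nu\{p\in M:\Phi_p(u,\lambda)=0\}>0\big\},\\Z''&=\big\{(u,\lambda):\ \lambda=\tau_i(u,p)\text{ for some atom }p\text{ of }\nu\big\}.\end{aligned}$$

**Lemma 4.** *The set $Z_i(\nu)$ is thin.*

*Proof.* It is Borel by the Appendix. Since $\nu$ has countably many atoms, $Z''$ has a countable section at every $u$. It remains to treat $Z'$.

Let $\kappa$ be the image under $d_0$ of the restriction of $\nu$ to $M$. This is a finite measure on $\mathbb R^A$ with $\kappa(\{0\})=0$. Consider the linear subspaces of positive $\kappa$-measure that are minimal under inclusion. Any two distinct ones intersect in a null set, so there are countably many. None is $\{0\}$. Choose a nonzero vector in each, and let $L$ be the union of the hyperplanes orthogonal to these vectors.

If $\kappa(u^\perp)>0$, then $u^\perp$ contains one of the minimal subspaces, and so $u\in L$. Fix $u\notin L$. For $\nu$-almost every $p\in M$, the power series $\Phi_p(u,\cdot)$ then has bounded coefficients and a nonzero constant term. It therefore has finitely many zeros in $[0,r]$ for each $r<1$.

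Suppose that, for some $r<1$ and $c>0$, there were infinitely many distinct numbers $\lambda^{(1)},\lambda^{(2)},\dots$ in $(0,r]$ with
$$\nu\{p\in M:\Phi_p(u,\lambda^{(\ell)})=0\}\ge c.$$
The set of paths lying in infinitely many of these events would have measure at least $c$. This contradicts the preceding paragraph. Taking the union over rational $r$ and $c$ shows that the section of $Z'$ at $u$ is countable. //

The next lemma is the common core of Theorems 2 and 3.

**Lemma 5.** *Let $\nu_1,\dots,\nu_n$ be probability measures on $\Omega$. Suppose that, for every $i$, $\theta_i\notin Z_i(\nu_i)$ and $f_i$ is a best response to $b^i$ at $\theta_i$. Let $\pi$ be a probability measure such that*
$$\pi\ll\mu,\qquad\pi\ll\mu^i,\qquad\pi\ll\nu_i\qquad\text{for all }i.$$
*Then play settles in equilibrium on $\pi$-almost every path.*

*Proof.* Fix $i$, and use the notation above with $\nu=\nu_i$. The random variables
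$$W_t=\sum_{k\ge0}\lambda_i^ku_i(X_{t+k})$$
are uniformly bounded. By (F1),
$$E_{\mu^i}[W_t\mid\mathcal G_t]=E_{\mu^i}[W_t\mid\mathcal F_t]\quad\text{for all }t.\tag{4}$$
This holds $\mu^i$-almost surely, and hence $\pi$-almost surely.

Along both filtrations, the conditional distributions of $\mu^i$ and of $\nu_i$ merge with those of $\pi$. They therefore merge with each other, $\pi$-almost surely. Together with (4), this gives
$$\sum_{k\ge0}\lambda_i^k\langle u_i,d^t_k(p)\rangle=E_{\nu_i}[W_t\mid\mathcal G_t](p)-E_{\nu_i}[W_t\mid\mathcal F_t](p)\longrightarrow0$$
for $\pi$-almost every $p$. If such a path lies in $M$, pass to the sequence of dates that defines $d_k(p)$. Dominated convergence gives $\Phi_p(\theta_i)=0$.

Since $\theta_i\notin Z'$, the set $\{p\in M:\Phi_p(\theta_i)=0\}$ is $\nu_i$-null and hence $\pi$-null. Consequently $\pi(M)=0$. Thus $\nu_i(p_{t,i}\mid p^t)\to1$ for $\pi$-almost every $p$, and by merging $\pi(p_{t,i}\mid p^t)\to1$ as well.

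This holds for each player, so $\pi(p_t\mid p^t)\to1$ almost surely. A path with this property is determined by any prefix after which all these probabilities exceed $1/2$. There are only countably many such paths, so $\pi$ is carried by its atoms.

Let $p$ be an atom of $\pi$. It is then an atom of $\mu$, of every $\mu^i$ and of every $\nu_i$. Since
$$0<\mu^i(\{p\})\le\prod_tq^i_t(p),$$
we have $q^i_t(p)\to1$, and Lemma 3 gives $\lambda_i\ge\tau_i(u_i,p)$. Equality is excluded because $p$ is an atom of $\nu_i$ and $\theta_i\notin Z''$. By (3) and Lemma 1, some tail of $p$ is an equilibrium path. //

To apply Lemma 5 we need a simple criterion for absolute continuity.

**Lemma 6.** *Let $\rho$ be a probability measure on $\Omega$. Let $D$ be the set of paths in the support of $\mu$ with $\inf_t\rho(p^t)/\mu(p^t)>0$. Then the restriction of $\mu$ to $D$ is absolutely continuous with respect to $\rho$.*

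*Proof.* Let $D_c$ be the part of $D$ on which the infimum is at least $c>0$. If a cylinder $h$ meets $D_c$, then $c\mu(h)\le\rho(h)$. Hence $c\mu(B\cap D_c)\le\rho(B)$ for every finite disjoint union $B$ of cylinders. By the monotone class theorem the inequality holds for all Borel sets $B$. Finally, $D=\bigcup_{\ell\ge1} D_{1/\ell}$. //

We now complete the proof of Theorem 2. For every player $j$ choose a player $\iota(j)\ne j$. Let $\nu$ be the measure induced by the strategy profile $(b^{\iota(j)}_j)_j$. It depends only on the beliefs. Put $Z_i=Z_i(\nu)$, which is thin by Lemma 4.

Let $\theta$ and $f$ be as in the theorem. If $\mu(R)=0$ there is nothing to prove. Otherwise put $\pi=\mu(\cdot\mid R)$. Clearly $\pi\ll\mu$, and Lemma 6 gives $\pi\ll\mu^i$ for every $i$.

To see that $\pi\ll\nu$, define for $j\ne i$
$$L^{ij}_t(p)=\prod_{r<t}\frac{b^i_j(p^r)(p_{r,j})}{f_j(p^r)(p_{r,j})}.$$
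Each $L^{ij}$ is a nonnegative $\mu$-supermartingale, and so is bounded above along almost every path. Along a path in $R$, the product
$$\prod_{j\ne i}L^{ij}_t=\frac{\mu^i(p^t)}{\mu(p^t)}$$
is bounded away from zero. Hence each factor is bounded away from zero along $\pi$-almost every path. The same is then true of
$$\frac{\nu(p^t)}{\mu(p^t)}=\prod_jL^{\iota(j)j}_t.$$
Lemma 6 gives $\pi\ll\nu$. Lemma 5, with every $\nu_i=\nu$, concludes the proof. //

## 6. Proof of Theorem 3

For part (a), again choose $\iota(i)\ne i$ for each $i$. Under private rules, the measure $\nu_i=\mu^{\iota(i)}$ is a Borel function of $\theta_{\iota(i)}$ alone. In particular, it does not depend on $\theta_i$. By the Appendix, the set
$$N_i=\{\theta\in\Theta:\theta_i\in Z_i(\nu_i)\}$$
is Borel. Its section at each $\theta_{-i}$ is thin, so $N_i$ is Lebesgue null.

Let $\theta\notin\bigcup_iN_i$ and suppose $\mu(R)>0$. By Lemma 6, $\pi=\mu(\cdot\mid R)$ is absolutely continuous with respect to every $\mu^j$, and thus with respect to every $\nu_i$. Lemma 5 gives the first assertion. If absolute continuity holds at such a $\theta$, then $\mu(R)=1$, so an equilibrium path exists and $\theta\in E$. This proves (a).

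For part (b), define for player $i$
$$s^*_t=S_t(\lambda_i)-\Big(\max_{a_i\ne p_{t,i}}u_i(a_i,p_{t,-i})-m_i\Big).$$
Call $p$ *strict for $\theta_i$* if its *margin*, $\inf_ts^*_t$, is positive.

**Lemma 7.** *For almost every $\theta\in E$ there is a periodic path that is strict for every player.*

*Proof.* Each $s_t$ is jointly continuous in the preference and the path, and $\Omega$ is compact. By Lemma 1, $E$ is therefore closed in $\Theta$. By Lemmas 1 and 2, raising all discount factors keeps a point in $E$.

Let $E^\circ$ consist of the points $(u,\lambda)\in E$ such that $(u,\lambda-\eta\mathbf 1)\in E$ for some rational $\eta>0$, where $\mathbf 1=(1,\dots,1)$. The Borel set $E\setminus E^\circ$ meets each line in the direction $(0,\mathbf 1)$ in at most one point, so it is null. Discard it. Discard also the null set on which some $u_i$ takes the same value at two action profiles.

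For a remaining $\theta$, take an equilibrium path $p$ of $\Gamma(u,\lambda-\eta\mathbf 1)$ and apply Lemma 2 to each player. At a tempting date, $s^*_t=s_t(\lambda_i)\ge\gamma\eta/2$. At any other date, $s_t(\lambda_i)\ge0$, and $s^*_t$ exceeds $s_t(\lambda_i)$ by at least the smallest gap between two values of $u_i$. Thus $p$ is strict for every player.

Given $\ell$, there are dates $r<r'$ with
$$(p_r,\dots,p_{r+\ell})=(p_{r'},\dots,p_{r'+\ell}).$$
Let $c$ repeat $(p_r,\dots,p_{r'-1})$ forever. By induction, $c_k=p_{r+k}$ for $0\le k\le r'-r+\ell$. Every string of $\ell+1$ consecutive entries of $c$ therefore occurs in $p$. So player $i$'s margin on $c$ is at least his margin on $p$ minus
$$2\lambda_i^{\ell+1}\max|u_i|/(1-\lambda_i).$$
For large $\ell$, the path $c$ is strict for every player. //

The rules we construct work through a public list of proposals, as in the exhaustive search of Hart and Mas-Colell (2006). Here the search must also consist of exact best responses.

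Enumerate the periodic paths as $c^1,c^2,\dots$. Give each history an *index* and a *proposed* action profile as follows. Initially the index is 1, and the entries of $c^1$ are proposed in order. Whenever the index is $k$ and the realized profile differs from the proposal, the index becomes $k+1$, and proposals restart from the first entry of $c^{k+1}$.

Fix $\theta_i$, normalize $m_i=0$, and put $K=\max|u_i|/(1-\lambda_i)$. Call $k$ *acceptable* if $c^k$ is strict for $\theta_i$. In that case $K>0$. Let $\sigma_k$ be the margin of $c^k$, and put
$$\eta_k=\min\{1,\ \sigma_k/(5nK)\}.$$
For all other $k$ put $\eta_k=1$. Call a history *marked* if, at some date within it, player $i$ departed from the proposal while the index was acceptable.

The belief $b^i$ is defined in two cases.

1. After a marked history, the opponents play a fixed profile that minmaxes player $i$.
2. After an unmarked history of length $t$ and index $k$, each opponent independently chooses a uniformly random action with probability $\eta_k2^{-t-1}$, and otherwise follows the proposal.

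Let $f_i$ choose, after every history, the first optimal action in a fixed ordering of $A_i$. By discounted dynamic programming, $f_i$ is a best response to $b^i$. The Appendix verifies that this is a private rule.

We claim that after an unmarked history with an acceptable index $k$, player $i$ follows the proposal $a$. Let $S$ be his payoff from the remaining tail of $c^k$. If he keeps following $c^k$, he assigns probability at most $n\eta_k$ to any opponent ever departing from it. Following is therefore worth at least
$$S-2Kn\eta_k.$$
Departing now marks the history, after which his continuation value is zero. Departing is therefore worth at most
$$\max_{a_i'\ne a_i}u_i(a_i',a_{-i})+2Kn\eta_k.$$
The difference is at least $\sigma_k-4Kn\eta_k>0$, which proves the claim.

Let $\theta$ be as in Lemma 7, with $c^{k^*}$ strict for everyone, and let $p$ be the path generated by the pure profile $f$. By the claim and induction, no prefix of $p$ is marked for any player. Also by the claim, the index never passes $k^*$. It is thus eventually constant, and from then on everyone follows the proposals.

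Consequently $q^i_t(p)>0$ for all $t$, and $q^i_t(p)\ge(1-2^{-t-1})^{n-1}$ for all large $t$. Hence
$$\mu^i(\{p\})=\prod_tq^i_t(p)>0.$$
Since $\mu$ is the point mass at $p$, absolute continuity holds. After one more null set is removed, part (a) shows that play settles in equilibrium. //

*Proof of Corollary 1.* Given $\theta_i$, the opponents' preferences are independent; this is trivial when $n=2$. By Kuhn's theorem, the conditional mixture of opponent $j$'s equilibrium strategies is equivalent to a strategy $b^i_j$. Its action probabilities are ratios of conditional expectations of Borel functions, and we take them to be uniform when the denominator vanishes. They are therefore Borel in $\theta_i$.

The types whose conditional distribution is undefined, or whose strategy is not a best response, lie in a Borel set of prior probability zero. Give the types in this set the uniform belief and its first optimal actions. We obtain a profile of private rules that agrees almost surely with the equilibrium. Theorem 3(a) applies, and its exceptional set has prior probability zero because the prior has a density. //

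## 7. Remarks

### 7.1 Is an Exceptional Set Necessary?

Yes. Example 2 shows that $\lambda'$ cannot be replaced by $\lambda$ in Theorem 1(a). Levy (2015) shows that Theorem 2 needs exceptions even if one asks only for closeness to some exact equilibrium, possibly with random play.

The order of the quantifiers matters. The exceptional preferences are determined after the beliefs, or the private rules, have been fixed. Theorems 2 and 3 make no claim about a particular game for which beliefs and strategies have been jointly tailored. In particular, Corollary 1 does not cover priors with finitely many types. Theorem 1(a) has no exceptional set.

### 7.2 Is the Equilibrium Reached Fragile?

Add to $Z_i$ the preferences for which $u_i$ takes some value twice. The enlarged set is still thin. The proof of Lemma 5 gives $\lambda_i>\tau_i(u_i,p)$, so Lemma 2 applies on a tail of $p$, starting from a smaller discount factor. As in Lemma 7, that tail is strict for every player.

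The quantities $s^*_t$ are continuous in $\theta_i$, uniformly in $t$. Moreover, the trigger strategies of Lemma 1 form an equilibrium whenever all $s^*_t$ are nonnegative. The tail that is reached is therefore an equilibrium path of every game in a neighborhood of $\theta$.

### 7.3 Can the Equilibrium Be Subgame Perfect?

Suppose that, for each $i$, the game $\Gamma(\theta)$ has a subgame perfect equilibrium giving player $i$ exactly $m_i/(1-\lambda_i)$. Use these equilibria as the punishments in Lemma 1, and use any one of them after a simultaneous deviation. By the one-shot deviation principle, every equilibrium path is then the path of a subgame perfect equilibrium.

In such games, Theorems 2 and 3 give exact subgame perfect equilibrium play in finite time. The prisoner's dilemma has this property at all discount factors. Fudenberg and Maskin (1990) study when minmax punishments are available to patient players.

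## Appendix: Measurability

Give the probability measures on $\Omega$ the $\sigma$-field generated by the probabilities of cylinders. The vectors $d^t_k$ and the condition $p\in M$ are Borel in $(\nu,p)$.

**The limits $d_k$.** For $p\in M$, begin with the dates at which $\|d^t_0\|_1$ exceeds half its limit superior. Enumerate the coordinates $(k,a)$ and treat them in turn. Given the current sequence of dates, form a subsequence as follows. Its $r$th term is the first date of the current sequence, later than the preceding term, at which the coordinate being treated lies within $1/r$ of its limit superior along the current sequence.

Every date so chosen is a Borel function of $(\nu,p)$. Along the diagonal sequence all coordinates converge, their limits are Borel, and $d_0\ne0$.

**The exceptional sets.** By (3), the infimum defining $\tau_i(u,p)$ may be taken over rational $\lambda$, so $\tau_i$ is Borel. So is $\nu(\{p\})=\lim_t\nu(p^t)$. Let $B$ be the Borel set of triples $(\nu,\theta_i,p)$ satisfying at least one of the following:

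1. $p\in M$ and $\Phi_p(\theta_i)=0$;
2. $\nu(\{p\})>0$ and $\lambda_i=\tau_i(u_i,p)$.

Then $\theta_i\in Z_i(\nu)$ exactly when $\nu\{p:(\nu,\theta_i,p)\in B\}>0$. By the monotone class theorem, this probability is Borel in $(\nu,\theta_i)$. Hence $\{(\nu,\theta_i):\theta_i\in Z_i(\nu)\}$ is Borel.

**The rules of Section 6.** The margin of each periodic path is continuous in $\theta_i$. Thus acceptability, $\eta_k$ and the marking of any given history are Borel in $\theta_i$. A minmaxing profile can be chosen as a Borel function of $u_i$, for instance by taking the lexicographically first one. The belief is therefore Borel.

The value of each action after each history is a limit of finite-horizon values, each of which is Borel in $\theta_i$. The first optimal action is consequently Borel as well.
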